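\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bi}{\mathbf{i}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{The Exact Mixing Condition in the Strong Law for $u$- and $v$-statistics: Application to Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine the rates of absolute regularity under which the strong law of large numbers holds for $u$-statistics of any order $p\geq 2$. For kernels with uniformly bounded moments of order $s\geq 1$, the law holds for all stationary sequences with $\beta(n)\leq b(n)$ if and only if
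$\sum_n n^{-1}(b(n)/\log n)^{1-1/(2s)}<+\infty$.
In particular, Hoeffding's theorem remains true with first moments only, under a logarithmic mixing rate. We also give the exact criterion for an arbitrary modulus of integrability of the kernel. It shows that no such modulus short of boundedness can replace a mixing rate, and so disproves a rate-free strong law stated by Arcones in 1998. The same criterion decides the almost sure consistency of bootstrap $u$-statistics given the data. Their consistency given the weights needs only first moments and no mixing rate.
\end{abstract}

\section{Introduction}\label{sec intro}

This paper determines when the strong law of large numbers for $u$-statistics, and with it the almost sure consistency of their bootstrap versions, survives the passage from independent to absolutely regular ($\beta$-mixing) observations. For i.i.d.\ observations a first moment of the kernel is enough. Cs\"{o}rg\H{o} and Nasari \cite{CN} set out to obtain laws of large numbers for randomly weighted and bootstrap $u$-statistics of dependent data without going beyond the classical moment conditions, and absolute regularity was their main example of dependence. We show exactly how far this can be done.

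Suppose that the summands of a $u$-statistic of order $p\geq 2$ have uniformly bounded moments of order $s\geq 1$. We prove that a bound $\beta(n)\leq b(n)$ on the mixing coefficients guarantees the strong law if and only if
\begin{equation}\label{series}
\sum_{n\geq 2}\frac1n\Big(\frac{b(n)}{\log n}\Big)^{1-\frac{1}{2s}}<+\infty
\end{equation}
(cf.\ Theorem \ref{thm moments}). The condition does not depend on $p$, and the kernel is only assumed to be measurable. The case $s=1$ gives the strong law under first moments when $\beta(n)=O((\log n)^{-a})$ for some $a>1$. To the best of our knowledge, first moments were not known to suffice even under geometric mixing. When (\ref{series}) fails, there is a countable state Markov chain in the class whose $u$-statistics are almost surely unbounded. Both assertions come from a criterion that covers every modulus of integrability (cf.\ Theorem \ref{thm exact}).

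The proof uses neither Hoeffding's decomposition nor variance bounds. A tuple of indices with a long gap can be cut at any point in the middle of that gap. This freedom allows us to bound a $u$-statistic by ergodic averages of a \emph{fractional power} of a maximal function that involves only tuples straddling the origin. The past and the future are then separated at all scales by a single coupling. The fractional power is what prevents any loss of integrability.

The paper is arranged as follows. Section \ref{sec lln} contains the strong laws, with and without random weights, and their converses. They are applied to the $m$-out of-$n$ bootstrap in Section \ref{sec boot}. Section \ref{sec ext} has remarks on $v$-statistics and other extensions. Section \ref{sec proofs} contains the proofs, apart from two deterministic lemmas that are left to the Appendix.

\section{Laws of large numbers for $u$-statistics under absolute regularity}\label{sec lln}

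The strong law for $u$-statistics of i.i.d.\ observations is due to Hoeffding \cite{H61}, and its reverse martingale proof to Berk \cite{Berk}. Aaronson \emph{et al.} \cite{ABDGHW} showed that it can fail for stationary ergodic sequences, and that it holds for absolutely regular ones if the kernel is bounded, or is dominated by a product of integrable functions of one variable. Further results and counterexamples for stationary sequences are in Dehling \emph{et al.} \cite{DGV} and Giraudo \cite{G1}. Marcinkiewicz type laws under stronger assumptions were obtained by Dehling and Sharipov \cite{DS} and Giraudo \cite{G2}. The work closest to ours is that of Arcones \cite{Arcones} and, for Markov chains, of Fort \emph{et al.} \cite{FMPV}. We compare with these in Remarks \ref{rem Arcones} and \ref{rem compare}.

Let $X=(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence with values in a Polish space $S$, with law $P_X$ and marginal law $F$. The distance between two laws $\mu,\nu$ always means $\sup_A|\mu(A)-\nu(A)|$. The coefficient $\beta(n)$ is the distance between the joint law of $(X_i)_{i\leq 0}$ and $(X_i)_{i\geq n}$ and the product of their laws. The sequence is absolutely regular if $\beta(n)\to0$, in which case it is ergodic.

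Fix $p\geq2$. A \emph{kernel} is a symmetric Borel function $h:S^p\to\mathbb R$. For $\bi=(i_1,\ldots,i_p)$ we write $X_{\bi}=(X_{i_1},\ldots,X_{i_p})$, and we put
$$
U_n(h)=\binom np^{-1}\sum_{1\leq i_1<\cdots<i_p\leq n}h(X_{\bi}),\qquad \theta(h)=\int h\,dF^p,
$$
$$
K_h(\lambda)=\sup_{i_1<\cdots<i_p}E_X\big(|h(X_{\bi})|-\lambda\big)^+,\qquad \lambda\geq0 .
$$
Under absolute regularity $\theta(|h|)\leq K_h(0)$ (cf.\ (\ref{mixed}) below), so $\theta(h)$ is well defined in all of our statements.

The following Theorem \ref{thm general} is the source of all our strong laws. Its part (b) allows random weights that need not be mixing, nor independent of the observations.

\begin{thm}\label{thm general}
Let $X$ be absolutely regular and let $h$ be a kernel. Assume that there are numbers $0=z_{-1}<z_0\leq z_1\leq\cdots$ such that
\begin{equation}\label{cond z}
\sum_{j\geq0}(z_j-z_{j-1})\,\beta(2^j)<+\infty
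\qquad\text{and}\qquad
\sum_{j\geq0}\frac{K_h(z_j^2)}{z_j}<+\infty .
\end{equation}
(a) As $n\to+\infty$, $U_n(h)\to\theta(h)$ a.s.-$P_X$.\\
(b) Let $(\varepsilon_i)$ be bounded random variables such that $(X_i,\varepsilon_i)_{i\in\mathbb Z}$ is stationary and ergodic, and let $\bar\varepsilon(x)=E(\varepsilon_1|X_1=x)$. Then, a.s.-$P_{X,\varepsilon}$,
$$
\binom np^{-1}\sum_{1\leq i_1<\cdots<i_p\leq n}\varepsilon_{i_1}\cdots\varepsilon_{i_p}h(X_{\bi})
\to\int h(x_1,\ldots,x_p)\prod_{l=1}^p\bar\varepsilon(x_l)\,dF^p .
$$
\end{thm}

\begin{remark}
Theorem 2.3 of \cite{CN} states a first moment strong law for all symmetric arrays of identically distributed weighted summands. Some restriction on the dependence is needed there, as one sees by letting all summands equal a single nondegenerate random variable. Theorems \ref{thm general} and \ref{thm moments} supply such a restriction for $u$-statistics.
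\end{remark}

We next turn (\ref{cond z}) into an explicit criterion and show that the criterion is exact. A \emph{rate} is a nonincreasing sequence $b(n)\in(0,1]$, $n\geq1$, that tends to zero. A \emph{modulus} is a nondecreasing concave function $\varphi:(0,1]\to(0,+\infty)$. We say that $h$ \emph{has modulus} $\varphi$ if
\begin{equation}\label{modulus}
E_X\big(|h(X_{\bi})|\one_A\big)\leq\varphi\big(P_X(A)\big)
\end{equation}
for all $i_1<\cdots<i_p$ and all events $A$ of positive probability. A constant $\varphi$ describes bounded first moments, and $\varphi(u)=cu$ describes bounded summands. If the summands are stochastically dominated by an integrable variable with upper quantile function $Q$, one can take $\varphi(u)=\int_0^uQ$. This way of weighing tails against mixing is in the spirit of Doukhan \emph{et al.} \cite{DMR}.

Given a rate $b$, let $(\breve b_j)_{j\geq0}$ be the greatest convex minorant of the sequence $(b(2^j))_{j\geq0}$, and put
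$$
\pi_j=\breve b_j-\breve b_{j+1},\qquad j\geq0 .
$$
When $b(2^j)$ is convex in $j$, this is simply $\pi_j=b(2^j)-b(2^{j+1})$.

\begin{thm}\label{thm exact}
Let $p\geq2$, let $b$ be a rate and let $\varphi$ be a modulus. Consider the condition
\begin{equation}\label{criterion}
\sum_{j\geq0}\sqrt{\pi_j\,\varphi(\pi_j)}<+\infty .
\end{equation}
(a) Suppose that (\ref{criterion}) holds. Then every stationary sequence with $\beta(n)\leq b(n)$, $n\geq1$, and every kernel with modulus $\varphi$ satisfy (\ref{cond z}). Consequently, $U_n(h)\to\theta(h)$ a.s.-$P_X$.\\
(b) Suppose that (\ref{criterion}) fails. Then there are a stationary Markov chain on a countable set with $\beta(n)\leq b(n)$, $n\geq 1$, and a nonnegative kernel of order $p$ with modulus $\varphi$, such that
$$
\limsup_{n\to+\infty}U_n(h)=+\infty\quad a.s.\text{-}P_X .
$$
\end{thm}

The first consequence says when a mixing rate can be dispensed with.

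\begin{corollary}\label{cor norate}
Let $\varphi$ be a modulus. The strong law holds for all absolutely regular stationary sequences and all kernels with modulus $\varphi$ if and only if $\varphi(u)/u$ is bounded.
\end{corollary}

\begin{remark}\label{rem Arcones}
The ``if'' part is the theorem of \cite{ABDGHW} on bounded kernels. Part (i) of Theorem 1 of Arcones \cite{Arcones} asserts that $U_n(h)-E_XU_n(h)\to0$ a.s.\ whenever $\beta(n)\to0$ and the summands have uniformly bounded moments of some order $s>2$. Corollary \ref{cor norate} shows that this assertion is false. Indeed, the modulus $\varphi(u)=u\log(\mathrm e/u)$ forces $P_X(|h(X_{\bi})|>t)\leq \mathrm e^{1-t}$, so the moments of every order are uniformly bounded. For this modulus and $b(n)=(\log(\mathrm e+\log_2n))^{-a}$, the terms of (\ref{criterion}) are of order $j^{-1}(\log j)^{-a-1/2}$, and the strong law holds throughout the class if and only if $a>1/2$.
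\end{remark}

For moments of a given order, the criterion takes the form announced in the Introduction.

\begin{thm}\label{thm moments}
Let $p\geq2$, let $1\leq s<+\infty$ and let $b$ be a rate. Consider the stationary sequences and kernels for which
\begin{equation}\label{class}
\beta(n)\leq b(n),\ n\geq1,\qquad\text{and}\qquad \sup_{i_1<\cdots<i_p}E_X|h(X_{\bi})|^s<+\infty .
\end{equation}
(a) If (\ref{series}) holds, then (\ref{class}) implies (\ref{cond z}), and hence $U_n(h)\to\theta(h)$ a.s.-$P_X$.\\
(b) If (\ref{series}) fails, then there are a stationary Markov chain on a countable set and a nonnegative kernel that satisfy (\ref{class}), with $\limsup_nU_n(h)=+\infty$ a.s.-$P_X$.
\end{thm}

\begin{remark}\label{rem compare}
For $b(n)\asymp(\log n)^{-a}$, condition (\ref{series}) reads
$$
a>\frac1{2s-1}.
$$
For $1<s\leq2$, part (ii) of Theorem 1 of \cite{Arcones} requires $a>2/(s-1)$, which diverges as $s\downarrow1$. Its part (iii) requires a polynomial rate together with bounded moments of $|h|(\log^+|h|)^{1+\delta}$. A condition of this logarithmic type and a polynomial rate are also assumed in Theorem 2.4 of \cite{FMPV}, which allows nonstationary Markov chains.
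\end{remark}

Conditions (\ref{series}) and (\ref{criterion}) are necessary and sufficient for the strong law to hold throughout the respective classes. An individual sequence and kernel may of course obey the strong law without them.

\section{Consistency of bootstrap $u$-statistics}\label{sec boot}

Laws of large numbers for bootstrap $u$-statistics of i.i.d.\ observations go back to Athreya \emph{et al.} \cite{AGLS}. As in \cite{CN}, we regard a bootstrap statistic as a randomly weighted one, so that we can condition either on the data or on the weights.

Draw $m=m(n)\geq p$ indices independently and uniformly from $\{1,\ldots,n\}$, and let $w_i=w_i^{(n)}$ count the occurrences of $i$. The family of all weights is independent of $X$ and has law $P_w$. Nothing is assumed about the joint law of the draws for different $n$. The $m$-out of-$n$ bootstrap $u$-statistic is
$$
U^*_{n,m}(h)=\binom mp^{-1}\sum_{1\leq i_1<\cdots<i_p\leq n}w_{i_1}\cdots w_{i_p}\,h(X_{\bi}).
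$$
We write $P_{w|X}$ and $P_{X|w}$ for probabilities given the data and given the weights, respectively.

The following result shows that (\ref{criterion}), and for moments (\ref{series}), is also the exact condition for the bootstrap to be consistent along almost every sample path.

\begin{thm}\label{thm boot data}
In (a) and (b), let $X$ be absolutely regular and assume (\ref{cond z}).\\
(a) If $m\to+\infty$, at any speed, then
$$
E_{w|X}\big|U^*_{n,m}(h)-\theta(h)\big|\to0\quad a.s.\text{-}P_X .
$$
(b) If $\liminf_n m/(n\log n)>0$, then $U^*_{n,m}(h)\to\theta(h)$ a.s.-$P_{X,w}$.\\
(c) For the chains and kernels constructed for Theorems \ref{thm exact}(b) and \ref{thm moments}(b), if $\liminf_nm/n>0$, then for every $t>0$
$$
\limsup_{n\to+\infty}P_{w|X}\big(U^*_{n,m}(h)>t\big)=1\quad a.s.\text{-}P_X .
$$
\end{thm}

Consistency given the weights asks only for convergence in probability with respect to the data. In this case no mixing rate is needed.

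\begin{thm}\label{thm boot weights}
Let $X$ be absolutely regular and let $K_h(0)<+\infty$. Then $U_n(h)\to\theta(h)$ in probability-$P_X$. If $m\to+\infty$, then for every $\delta>0$
$$
P_{X|w}\big(|U^*_{n,m}(h)-\theta(h)|>\delta\big)\to0\quad\text{in probability-}P_w .
$$
If $m/\log n\to+\infty$, the latter convergence holds a.s.-$P_w$.
\end{thm}

\begin{remark}
For $p=2$ and uniformly integrable summands, the weak law for $U_n(h)$ is due to Borovkova \emph{et al.} \cite{BBD}. Corollary 3.2(b) of \cite{CN} states the a.s.-$P_w$ conclusion for $p=2$, with centering $E_XU_n(h)$, under moments of order $s>2$ and $m/(n\sqrt{\log n})\to+\infty$. Its proof invokes the assertion disproved in Remark \ref{rem Arcones}. Since $E_XU_n(h)\to\theta(h)$ under those assumptions, Theorem \ref{thm boot weights} shows that the conclusion is nevertheless true.
\end{remark}

\section{Remarks on extending the results}\label{sec ext}

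Let $V_n(h)=n^{-p}\sum h(X_{\bi})$ and $V^*_{n,m}(h)=m^{-p}\sum w_{i_1}\cdots w_{i_p}h(X_{\bi})$, where both sums run over all of $\{1,\ldots,n\}^p$. Assume that $E_X|h(X_{\bi})|$ is bounded also over the tuples with ties. There are $O(n^{p-1})$ such tuples, so the argument for (\ref{rest}) below shows that the sum of $|h(X_{\bi})|$ over them is $o(n^p)$ a.s. Hence the strong laws of Section \ref{sec lln} hold for $V_n(h)$. Our counterexamples are nonnegative and obey their moment bounds on tuples with ties, so (\ref{series}) and (\ref{criterion}) are exact for $v$-statistics as well. Theorems \ref{thm boot data}(b) and \ref{thm boot weights} carry over to $V^*_{n,m}(h)$, because their proofs give $\max_iw_i=O(m/n)$ and $\max_iw_i=o(m)$, respectively.

Below the first moment, let $0<\alpha<1$, let $\sup_{\bi}E_X|h(X_{\bi})|^\alpha<+\infty$, and let $\beta\leq b$, where $b$ satisfies (\ref{series}) with $s=1$. Apply Theorem \ref{thm moments} to $|h|^\alpha\one_{\{|h|>R\}}$, use the subadditivity of $t\mapsto t^\alpha$, and let $R\to+\infty$. This gives
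$$
n^{-p/\alpha}\sum_{1\leq i_1<\cdots<i_p\leq n}h(X_{\bi})\to0\quad a.s.\text{-}P_X,
$$
which extends the corresponding i.i.d.\ Marcinkiewicz law (cf.\ Gin\'e and Zinn \cite{GZ}) with the same order of moment.

\section{Proofs}\label{sec proofs}

Intervals are intervals of integers. We fix numbers $r$ and $q$, depending only on $p$, with
$$
\frac{p-1}{p}<r<q<1 .
$$
The letter $C$ stands for constants that depend only on $p$, and $\|f\|_a=(E|f|^a)^{1/a}$ for all $a>0$. A kernel is \emph{simple} if it is a finite linear combination of indicators of sets $A_1\times\cdots\times A_p$. By symmetrization, every $F^p$-integrable kernel is an $L^1(F^p)$ limit of simple kernels. We use the following four facts.

\medskip\noindent
(F1) Consider $d$ blocks of $X$ indexed by intervals at mutual distances at least $n$. By induction on $d$, their joint law is within $(d-1)\beta(n)$ of the product of their laws.

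\medskip\noindent
(F2) \emph{Maximal coupling} (Goldstein \cite{Goldstein}; cf.\ also \cite[Chapter 4]{Thorisson}). Two random sequences $(Y_u)_{u\geq0}$ and $(Y'_u)_{u\geq0}$ with values in a Polish space can be realized on one probability space, together with a random $\rho\in\{0,1,\ldots,+\infty\}$, so that $Y_u=Y'_u$ for $u\geq\rho$ and, for every $u$, $P(\rho>u)$ equals the distance between the laws of $(Y_v)_{v\geq u}$ and $(Y'_v)_{v\geq u}$. The use of such couplings for absolutely regular sequences goes back to Berbee \cite{Berbee}.

\medskip\noindent
(F3) \emph{Wiener's maximal inequality} \cite{Wiener}. Let $\Omega=S^{\mathbb Z}$ and $(T^tx)_i=x_{i+t}$. For $\bx=(x^1,\ldots,x^d)\in\Omega^d$ and $\bt\in\mathbb Z^d$, where $d\leq p$, put $T^{\bt}\bx=(T^{t_1}x^1,\ldots,T^{t_d}x^d)$. This action of $\mathbb Z^d$ preserves $P_X^d$. For $f\geq0$ let
$$
\cM f(\bx)=\sup_{n\geq0}\ (2n+1)^{-d}\sum_{\bt\in[-n,n]^d}f(T^{\bt}\bx),\qquad \cM_rf=\big(\cM(f^r)\big)^{1/r}.
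$$
Then $P_X^d(\cM f>\lambda)\leq C\|f\|_1/\lambda$, and $\cM$ is bounded on $L^a$ for $a>1$. Since $r<q<1$, it follows that
\begin{equation}\label{wiener}
\|\cM f\|_q\leq C\|f\|_1,\qquad \|\cM_rf\|_q\leq C\|f\|_q .
\end{equation}

\noindent
(F4) If a constant $\lambda\geq0$ satisfies $\lambda\leq G_1Z_1+G_2Z_2$ a.s., for nonnegative random variables on some probability space, then
$$
\lambda\leq C\big(\|G_1\|_r\|Z_1\|_r+\|G_2\|_r\|Z_2\|_r\big).
$$
To see this, raise to the power $r/2$, take expectations and use the Cauchy--Schwarz inequality.

\subsection{Proof of Theorem \ref{thm general}}

We prove a maximal inequality by an induction in which the arguments of $h$ are distributed among more and more independent copies of $X$.

A \emph{pattern} is a partition of $\{1,\ldots,p\}$ into $d$ intervals, called groups and numbered from left to right. Let $c(l)$ be the number of the group containing $l$. A \emph{link} is a $k<p$ with $c(k)=c(k+1)$. For $\bx\in\Omega^d$ and $\bi\in\mathbb Z^p$ put
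$$
H(\bx;\bi)=\big|h\big(x^{c(1)}_{i_1},\ldots,x^{c(p)}_{i_p}\big)\big| .
$$
If $i_k<i_{k+1}$ at every link, then, under $P_X^d$,
\begin{equation}\label{mixed}
E\big(H(\cdot\,;\bi)-\lambda\big)^+\leq K_h(\lambda),\qquad\lambda\geq0 .
\end{equation}
Indeed, for large $D$ the indices $i_l+c(l)D$ increase with $l$. By (F1), as $D\to+\infty$, the law of $(X_{i_l+c(l)D})_{l\leq p}$ converges in total variation to that of $(x^{c(l)}_{i_l})_{l\leq p}$. This proves (\ref{mixed}) with the integrand truncated at any level, and monotone convergence removes the truncation. In particular,
$\theta(|h|)\leq K_h(0)\leq z_0^2+K_h(z_0^2)<+\infty$.

Next, let $X^-$ and $X^+$ be independent copies of $X$, and apply (F2) to $Y_u=(X_{-u},X_{u+1})$ and $Y'_u=(X^-_{-u},X^+_{u+1})$, $u\geq0$. Then $P(\rho>u)=\beta(2u+1)$, so $\rho$ is finite a.s. We supply the remaining coordinates of $(X^-,X^+)$ from their conditional law given $Y'$. Let $\tau$ be the largest $j\geq0$ with $\rho>2^j$, and $\tau=-1$ if there is none. We obtain a quadruple $(X,X^-,X^+,\tau)$, in which $X^-$ and $X^+$ are independent of each other, such that $P(\tau\geq j)\leq\beta(2^j)$ and, for every $j>\tau$,
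\begin{equation}\label{agree}
X_i=X_i^-\ \text{ for } i\leq-2^j,\qquad X_i=X_i^+\ \text{ for } i>2^j .
\end{equation}
By (\ref{cond z}), $Ez_\tau=\sum_{j\geq0}(z_j-z_{j-1})P(\tau\geq j)<+\infty$, and
$$
\eta_\ell:=E\big(z_\tau\one_{\{\tau\geq\ell\}}\big)+\sum_{j\geq\ell}\frac{K_h(z_j^2)}{z_j}\to0,\qquad\ell\to+\infty .
$$

Fix $\ell\geq0$ with $\eta_\ell\leq1$. Call $\bi$ \emph{admissible} for a pattern if $i_{k+1}-i_k\geq2^{\ell+2}$ at every link $k$. The maximal function of the pattern is
$$
N(\bx)=\sup_{n\geq1}\ (2n+1)^{-p}\sum_{\bi\in[-n,n]^p\ \text{admissible}}H(\bx;\bi).
$$

\begin{lemma}\label{lem factor}
For every pattern with $d$ groups there are nonnegative measurable functions $G$ on $\Omega^d$ and $Z$ on $\Omega$ such that
$$
N(\bx)\leq G(\bx)\max_{1\leq e\leq d}Z(x^e)\quad a.s.\text{-}P_X^d,
$$
$$
\|G\|_q\leq C\big(\theta(|h|)+\eta_\ell\big),\qquad\|Z\|_q\leq C .
$$
If $d=p$, one can take $Z\equiv1$.
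\end{lemma}

\begin{proof}
If $d=p$ there are no links, and $N\leq\cM f$ for $f(\bx)=|h(x_0^1,\ldots,x_0^p)|$. The claim then follows from (\ref{wiener}). Now let $d<p$, and assume the lemma for all patterns with $d+1$ groups.

For a link $k$ and $j\geq\ell$, put $\nu_j=8p2^j$ and
$$
A_{k,j}(\bx)=(2\nu_j+1)^{-p}\sum_{\substack{\bi\in[-\nu_j,\nu_j]^p\ \text{admissible}\\ i_k\leq-2^j,\ i_{k+1}>2^j}}H(\bx;\bi),
\qquad M_k=\sup_{j\geq\ell}A_{k,j}.
$$
Thus $M_k$ involves only tuples whose $k$th gap straddles the origin.

\medskip\noindent
\emph{Step 1: reduction to $M_k$.} A dyadic interval of length $2^j$ is one of the form $(a2^j,(a+1)2^j]$, with $a\in\mathbb Z$ and $j\geq 0$. A dyadic cube $Q=I_1\times\cdots\times I_d$ is a product of dyadic intervals of a common length $L_Q$. With $B=[-2n,2n]$, we claim that
\begin{equation}\label{cover}
\sum_{\bi\in[-n,n]^p\ \text{admissible}}H(\bx;\bi)\leq C\sum_{k}\ \sum_{Q\subset B^d}L_Q^p\,\min_{\bt\in Q}M_k(T^{\bt}\bx),
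\end{equation}
where $k$ runs over links and $Q$ over dyadic cubes.

Given an admissible $\bi\in[-n,n]^p$, choose a link $k$ that maximizes $i_{k+1}-i_k$, and define $j$ by
$$
4\cdot2^j\leq i_{k+1}-i_k<8\cdot2^j .
$$
Then $j\geq\ell$ and $2^j\leq n/2$. The interval $[i_k+2^j,\,i_{k+1}-2^j-1]$ has at least $2^{j+1}$ points, so it contains a dyadic interval of length $2^j$, which we take as $I_{c(k)}$. For $e\neq c(k)$, let $I_e$ be the dyadic interval of length $2^j$ that contains the first index of group $e$. This assigns to $\bi$ a pair $(k,Q)$ with $Q\subset B^d$.

For \emph{every} $\bt\in Q$, the translated tuple $\bi'=(i_l-t_{c(l)})_{l\leq p}$ occurs in the sum defining $A_{k,j}$. This is because all gaps within groups are shorter than $8\cdot2^j$, and because of the choice of $I_{c(k)}$. Moreover, $H(\bx;\bi)=H(T^{\bt}\bx;\bi')$. Hence the tuples assigned to $(k,Q)$ contribute at most $(2\nu_j+1)^pM_k(T^{\bt}\bx)$, for every $\bt\in Q$. This proves (\ref{cover}).

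\medskip\noindent
\emph{Step 2: a bound for $M_k$.} Fix a link $k$ and write $c=c(k)$. We claim that, a.s.-$P_X^d$,
\begin{equation}\label{Mbound}
M_k(\bx)\leq C\Big(G_1(\bx)\max_{e\leq d}Z_1(x^e)+G_2(\bx)Z_2(x^c)\Big),
\end{equation}
for nonnegative functions that satisfy
\begin{equation}\label{norms}
\|G_1\|_q\leq C\big(\theta(|h|)+\eta_\ell\big),\quad\|Z_1\|_q\leq C,\quad\|G_2\|_1\leq\eta_\ell,\quad\|Z_2\|_1\leq1,
\end{equation}
and that $Z_1$ is constant if $d=p-1$.

Let $\bX=(X^1,\ldots,X^d)$ have law $P_X^d$, where $X^c$ belongs to a quadruple $(X^c,X^-,X^+,\tau)$ as in (\ref{agree}) that is independent of the other $X^e$. Let $\bX'$ be obtained from $\bX$ by replacing $X^c$ with the two sequences $X^-,X^+$. Its law is $P_X^{d+1}$. Split group $c$ between $k$ and $k+1$. Let $N'$ be the maximal function of the resulting pattern, and let $G',Z'$ be the functions given for it by the induction hypothesis. Let $W$ be the largest value of $Z'$ at the $d+1$ components of $\bX'$.

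If $j\geq \ell$ and $j>\tau$, then (\ref{agree}) shows that every term of $A_{k,j}(\bX)$ equals the corresponding term for $\bX'$ and the split pattern. Therefore
$$
A_{k,j}(\bX)\leq N'(\bX')\leq G'(\bX')\,W .
$$
If $\ell\leq j\leq\tau$, then $z_j\leq z_\tau$, and so
$$
A_{k,j}(\bX)\leq z_j^2+\big(A_{k,j}(\bX)-z_j^2\big)^+\leq\Gamma\zeta,
$$
where
$$
\zeta=z_\tau\one_{\{\tau\geq\ell\}},\qquad \Gamma=\zeta+\sum_{i\geq\ell}\frac{(A_{k,i}(\bX)-z_i^2)^+}{z_i}.
$$
Now $A_{k,i}$ is a combination of terms $H(\cdot\,;\bi)$ with nonnegative coefficients of sum at most one. By convexity and (\ref{mixed}), $E(A_{k,i}-z_i^2)^+\leq K_h(z_i^2)$. Hence $E\zeta\leq E\Gamma\leq\eta_\ell\leq1$.

We have shown that $M_k(\bX)\leq G'(\bX')W+\Gamma\zeta$ a.s. We apply (F4) conditionally on $\bX$, and bound the conditional $r$-norms of $\Gamma$ and $\zeta$ by their conditional means. This yields (\ref{Mbound}) with
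$$
G_1(\bX)^r=E\big(G'(\bX')^r\,\big|\,\bX\big),\qquad G_2(\bX)=E(\Gamma\,|\,\bX),\qquad Z_2(X^c)=E(\zeta\,|\,X^c),
$$
$$
Z_1(x)^r=Z'(x)^r+E\big(Z'(X^-)^r+Z'(X^+)^r\,\big|\,X^c=x\big).
$$
Here we have used that the quadruple is independent of the $X^e$, $e\neq c$. Since conditional expectation is a contraction on $L^{q/r}$ and on $L^1$, we get (\ref{norms}). If $d=p-1$, then $Z'\equiv1$ and $Z_1$ is constant.

\medskip\noindent
\emph{Step 3: summation over the cubes.} For almost every $\bx$, (\ref{Mbound}) holds, with finite values, at all the points $T^{\bt}\bx$. For a nonnegative function $f$ on a finite set $D$ write
$$
\av fD=\Big(|D|^{-1}\sum_{t\in D}f(t)^r\Big)^{1/r}.
$$
For $a=1,2$ put $f_a(\bt)=G_a(T^{\bt}\bx)$ and $v_{a,e}(t)=Z_a(T^tx^e)$. By (F4), applied to the uniform law on $Q$,
$$
\min_{\bt\in Q}M_k(T^{\bt}\bx)\leq C\Big(\sum_{e\leq d}\av{f_1}Q\av{v_{1,e}}{I_e}+\av{f_2}Q\av{v_{2,c}}{I_c}\Big).
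$$
We insert this in (\ref{cover}) and use Lemma \ref{lem cubes} of the Appendix. The terms with $f_1$ are handled by its part (b) if $d\leq p-2$, and by its part (a) if $d=p-1$, since $Z_1$ is then constant. The terms with $f_2$ are handled by its part (c). On dividing by $(2n+1)^p$ and taking the supremum over $n$, we arrive at
$$
N(\bx)\leq C\sum_k\Big(\cM_rG_1(\bx)\max_{e\leq d}\cM_rZ_1(x^e)+\cM G_2(\bx)\,\cM Z_2(x^{c(k)})\Big),
$$
where $G_1,Z_1,G_2,Z_2$ depend on $k$. By (\ref{wiener}) and (\ref{norms}), the functions
$$
G=C\sum_k(\cM_rG_1+\cM G_2),\qquad Z=\sum_k(\cM_rZ_1+\cM Z_2)
$$
have the required properties.
\end{proof}

We now use the pattern with one group. Lemma \ref{lem factor} and the Cauchy--Schwarz inequality give $\|N\|_{q/2}\leq C(\theta(|h|)+\eta_\ell)$. Let $R_n$ be the sum of $|h(X_{\bi})|$ over the tuples $1\leq i_1<\cdots<i_p\leq n$ that are not admissible. Then $E_XR_n\leq p2^{\ell+2}n^{p-1}K_h(0)$, so $\sum_j2^{-jp}R_{2^j}<+\infty$ a.s. As $R_n$ is nondecreasing,
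\begin{equation}\label{rest}
n^{-p}R_n\to0\quad a.s.\text{-}P_X .
\end{equation}
Hence $\limsup_nU_n(|h|)\leq2^pp!\,N$ a.s. On letting $\ell\to+\infty$ we conclude that
\begin{equation}\label{limsup}
\Big\|\limsup_{n\to+\infty}U_n(|h|)\Big\|_{q/2}\leq C\,\theta(|h|).
\end{equation}

Let $g$ be a simple kernel, and let $F_n$ be the empirical law of $X_1,\ldots,X_n$. Then $U_n(g)=\int g\,dF_n^p+O(1/n)\to\theta(g)$ a.s., by Birkhoff's theorem. The kernel $h-g$ satisfies (\ref{cond z}) with $z_j+\|g\|_\infty^{1/2}$ in place of $z_j$, $j\geq0$. Since the constant in (\ref{limsup}) depends only on $p$, we get
$$
\Big\|\limsup_{n\to+\infty}|U_n(h)-\theta(h)|\Big\|_{q/2}\leq C\,\theta(|h-g|).
$$
The right side can be made arbitrarily small, which proves part (a). Applied to $|h-g|$, part (a) also gives, for every simple $g$,
\begin{equation}\label{approx}
U_n(|h-g|)\to\theta(|h-g|)\quad a.s.\text{-}P_X .
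\end{equation}

For part (b) we may assume $|\varepsilon_i|\leq1$. For a simple kernel the assertion follows from Birkhoff's theorem applied to the variables $\varepsilon_i\one_A(X_i)$. Replacing $h$ by a simple $g$ changes the weighted statistic by at most $U_n(|h-g|)$, and the asserted limit by at most $\theta(|h-g|)$. An appeal to (\ref{approx}) completes the proof. $\square$

\subsection{Proof of Theorem \ref{thm exact}}

Put $\lambda_j=\varphi(\pi_j)/\pi_j$. By Lemma \ref{lem convex} of the Appendix the $\pi_j$ are positive and nonincreasing. By concavity $\varphi(u)/u$ is nonincreasing, so the $\lambda_j$ are nondecreasing. The series in (\ref{criterion}) is $\sum_j\pi_j\sqrt{\lambda_j}$.

To prove part (a), take $z_j=\sqrt{\lambda_j}$. If $z_j\neq z_{j-1}$, then $j=0$ or $\pi_{j-1}>\pi_j$, and Lemma \ref{lem convex}(a) gives $b(2^j)=\sum_{k\geq j}\pi_k$. Therefore
$$
\sum_{j\geq0}(z_j-z_{j-1})\beta(2^j)\leq\sum_{j\geq0}(z_j-z_{j-1})\sum_{k\geq j}\pi_k=\sum_{k\geq0}\pi_k\sqrt{\lambda_k}<+\infty .
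$$
If $u=P_X(|h(X_{\bi})|>\lambda_j)>0$, then (\ref{modulus}) gives
$$
E_X\big(|h(X_{\bi})|-\lambda_j\big)^+\leq\varphi(u)-u\lambda_j .
$$
The right side is nonpositive if $u\geq\pi_j$, and is at most $\varphi(\pi_j)$ otherwise. Thus $K_h(z_j^2)/z_j\leq\pi_j\sqrt{\lambda_j}$, and (\ref{cond z}) holds.

To prove part (b), we use a discrete time infinite server queue. Let $\xi_{j,t}$, $j\geq2$, $t\in\mathbb Z$, be independent Bernoulli variables with means $2^{-j-1}\pi_j$. When $\xi_{j,t}=1$, we say that a cluster of type $j$ occupies $[t,t+2^j-1]$. Let
$$
X_t=\{(j,u):\ j\geq2,\ 0\leq u<2^j,\ \xi_{j,t-u}=1\}
$$
record the types and ages of the clusters present at time $t$. This set has expected size at most $\sum_j\pi_j/2\leq1/2$, so it is finite a.s.\ and ranges over a countable set. Since $X_{t+1}$ is a function of $X_t$ and $(\xi_{j,t+1})_j$, the sequence $X$ is a stationary Markov chain.

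To bound $\beta(n)$, replace the $\xi_{j,t}$ with $t\leq0$ by independent copies. This produces a copy $X'$ of $X$ that is independent of $(X_i)_{i\leq0}$. The sequences $(X_i)_{i\geq n}$ and $(X_i')_{i\geq n}$ can differ only if, in one of the two systems, some cluster occupies both $0$ and $n$. If $k$ is the least integer with $2^k>n$, it follows that
$$
\beta(n)\leq2\sum_{j\geq k}2^j\,2^{-j-1}\pi_j=\breve b_k\leq b(2^k)\leq b(n).
$$

Say that two states $x,y$ are \emph{$j$-related} if there are $(j,u)\in x$ and $(j,v)\in y$ with $|u-v|\geq2^{j-1}$. Let $h_0(x,y)$ be the largest $\lambda_j$ for which $x,y$ are $j$-related, and $0$ if there is no such $j$. Our kernel is
$$
h(x_1,\ldots,x_p)=\frac12\binom p2^{-1}\sum_{1\leq l<l'\leq p}h_0(x_l,x_{l'}).
$$
Fix $k\geq0$, and let $E_j$ be the event that $X_0$ and $X_k$ are $j$-related. It requires $\xi_{j,-u}=\xi_{j,k-v}=1$ for some $0\leq u,v<2^j$ with $|u-v|\geq2^{j-1}$. These two variables are independent unless $v-u=k$, and the latter is possible only if $2^{j-1}\leq k<2^j$. Hence
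$$
P_X(E_j)\leq\frac{\pi_j^2}4+\frac{\pi_j}2\,\one_{\{2^{j-1}\leq k<2^j\}},
$$
and consequently
\begin{equation}\label{related}
\sum_{j\geq2}P_X(E_j)/\pi_j\leq1 .
\end{equation}
Let $A$ be an event of probability $a>0$. Since $\lambda_j\leq\varphi(a)/a$ when $\pi_j>a$,
$$
E_X\big(h_0(X_0,X_k)\one_A\big)\leq\varphi(a)+\sum_{j:\,\pi_j\leq a}\varphi(\pi_j)\frac{P_X(E_j)}{\pi_j}\leq2\varphi(a).
$$
Thus $h$ has modulus $\varphi$, even on tuples with ties.

Now suppose that $\sum_j\pi_j\sqrt{\lambda_j}=+\infty$. As $\sum_j\pi_j\leq1$, we have $\lambda_j\to+\infty$. Fix $\delta>0$, and put $a_j=\lceil\delta\sqrt{\lambda_j}\,\rceil$ and $n_j=(a_j+1)2^j$. The events
$$
D_j=\{\xi_{j,t}=1\ \text{for some }1\leq t\leq a_j2^j\},\qquad j\geq2,
$$
are independent and have probabilities at least $1-\exp(-a_j\pi_j/2)$. These have a divergent sum, so infinitely many $D_j$ occur a.s. On $D_j$, a cluster of type $j$ lies within $[1,n_j]$. Let $J_j$ and $J'_j$ be its first and last quarters. Then
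\begin{equation}\label{quarters}
|J_j|=|J_j'|=2^{j-2},\qquad h_0(X_i,X_{i'})\geq\lambda_j\ \text{ for } i\in J_j,\ i'\in J_j' .
\end{equation}
Therefore, on $D_j$,
$$
U_{n_j}(h)=\frac1{n_j(n_j-1)}\sum_{1\leq i<i'\leq n_j}h_0(X_i,X_{i'})\geq\frac{\lambda_j}{16(a_j+1)^2}.
$$
The right side tends to $1/(16\delta^2)$. Letting $\delta\to0$ along a sequence completes the proof. $\square$

\subsection{Proof of Corollary \ref{cor norate}}

If $\varphi(u)\leq cu$, the series in (\ref{criterion}) is at most $\sqrt c$ for every rate, and Theorem \ref{thm exact}(a) applies.

Otherwise, choose decreasing $u_k\leq2^{-k-1}$, $k\geq1$, with $\varphi(u_k)/u_k\geq4^k$. Let $\pi_0,\pi_1,\ldots$ list the $u_k$ in order, with $u_k$ repeated $\lceil2^{-k-1}/u_k\rceil$ times. Then $\sum_j\pi_j\leq1$, and $b(n)=\sum_{k\geq j}\pi_k$ for $2^j\leq n<2^{j+1}$ defines a rate. The sequence $b(2^j)$ is convex with decrements $\pi_j$. The copies of each $u_k$ contribute at least $1/2$ to (\ref{criterion}), so Theorem \ref{thm exact}(b) applies. $\square$

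\subsection{Proof of Theorem \ref{thm moments}}

Put $\gamma=1-1/(2s)$. For $\varphi(u)=cu^{1-1/s}$, condition (\ref{criterion}) reads $\sum_j\pi_j^\gamma<+\infty$. By Lemma \ref{lem convex}(b), this is equivalent to (\ref{series}). By H\"older's inequality, a kernel as in (\ref{class}) has such a modulus, so part (a) follows from Theorem \ref{thm exact}(a).

For part (b), use the construction in the proof of Theorem \ref{thm exact}(b) with $\varphi(u)=u^{1-1/s}$. Then $\lambda_j^s=1/\pi_j$, and (\ref{related}) gives $E_Xh_0(X_0,X_k)^s\leq1$ for all $k\geq0$. Hence $h$ satisfies (\ref{class}). $\square$

\subsection{Proof of Theorem \ref{thm boot data}}

Choose simple kernels $g_1,g_2,\ldots$ with $\theta(|h-g_k|)\to0$. Fix a sample path along which, for each $g$ in this sequence, $U_n(g)\to\theta(g)$ and (\ref{approx}) holds. Almost every path has these properties.

Given the data, $U^*_{n,m}(g)$ is a $u$-statistic of the $m$ i.i.d.\ drawn indices. Its kernel equals $g(X_{\bi})$ if $i_1,\ldots,i_p$ are distinct, and $0$ otherwise. Its mean is $p!\binom npn^{-p}U_n(g)$, which tends to $\theta(g)$. If $|g|\leq c$, Hoeffding's inequality \cite{H63} gives
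\begin{equation}\label{hoeffding}
P_{w|X}\big(|U^*_{n,m}(g)-E_{w|X}U^*_{n,m}(g)|>\delta\big)\leq2\exp\big(-\lfloor m/p\rfloor\delta^2/(2c^2)\big).
\end{equation}
Also, $E_{w|X}|U^*_{n,m}(h-g)|\leq U_n(|h-g|)$. Consequently,
$$
\limsup_{n\to+\infty}E_{w|X}|U^*_{n,m}(h)-\theta(h)|\leq2\theta(|h-g|),
$$
and part (a) follows.

Under the assumption of part (b), the bound in (\ref{hoeffding}) is summable in $n$, so $U^*_{n,m}(g)\to\theta(g)$ a.s.-$P_w$. For a sufficiently large constant $D$ and all large $n$, Chernoff's bound gives
$$
P_w(w_i\geq Dm/n)\leq(\mathrm e/D)^{Dm/n}\leq n^{-3}.
$$
By the Borel--Cantelli lemma, $\max_iw_i\leq Dm/n$ eventually, a.s.-$P_w$. Then $|U^*_{n,m}(h-g)|\leq(D^p+o(1))\,U_n(|h-g|)$, and part (b) follows from (\ref{approx}).

For part (c), fix $\delta>0$ and a path on which infinitely many $D_j$ occur. Let $n=n_j$ run along these $j$, and write $w(J)=\sum_{i\in J}w_i$. By (\ref{quarters}) and the definition of $h$,
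$$
U^*_{n,m}(h)\geq\frac{\lambda_j}2\,\frac{w(J_j)}m\,\frac{w(J'_j)}m\,\Big[\Big(1-\frac{p\max_iw_i}m\Big)^+\Big]^{p-2}.
$$
The variables $w(J_j)$ and $w(J_j')$ are binomial with mean $m/(4(a_j+1))=2^{j-2}m/n$. This mean tends to $+\infty$, so their ratios to it tend to $1$ in probability. Moreover, $\max_iw_i/m\to0$ in probability, since $E_w\sum_i(w_i/m)^2\leq1/m+1/n$. The lower bound therefore tends to $1/(32\delta^2)$ in probability-$P_{w|X}$. As $\delta$ is arbitrary, the proof is complete. $\square$

\subsection{Proof of Theorem \ref{thm boot weights}}

For an integer $R\geq1$, divide $[1,n]$ into the blocks $B_a=((a-1)n/R,\,an/R]$, $1\leq a\leq R$. We first consider deterministic weights, with sum $m\to+\infty$, such that
\begin{equation}\label{spread}
w(B_a)/m\to1/R\qquad\text{for all $R$ and all $a\leq R$}.
\end{equation}
This implies $\max_iw_i/m\to0$. Give a tuple $\bi$ the mass $m^{-p}w_{i_1}\cdots w_{i_p}$.

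Let $g$ be simple and $f=|h-g|$, so that $K_f(0)<+\infty$. The tuples with two indices in the same block or in adjacent blocks have total mass at most $3p^2/R+o(1)$. For $p$ distinct and pairwise nonadjacent blocks, (F1) allows us to replace the blocks of $X$ by independent ones, at a cost of $p\beta(\lfloor n/R\rfloor)$ in total variation. After this replacement, each term with one index in each of these blocks has mean $\theta(f)$. By the subadditivity of $t\mapsto\min(1,t)$,
\begin{multline*}
E_X\min\Big(1,\ m^{-p}\sum_{i_1,\ldots,i_p\ \text{distinct}}w_{i_1}\cdots w_{i_p}f(X_{\bi})\Big)\\
\leq\Big(\frac{3p^2}R+o(1)\Big)K_f(0)+\theta(f)+R^pp\,\beta(\lfloor n/R\rfloor).
\end{multline*}
Letting $n$ and then $R$ tend to $+\infty$, we obtain
\begin{equation}\label{weak approx}
\limsup_{n\to+\infty}E_X\min\big(1,U^*_{n,m}(|h-g|)\big)\leq\theta(|h-g|).
\end{equation}

For a Borel set $A$, the variable $m^{-1}\sum_iw_i\one_A(X_i)$ has mean $F(A)$ and variance at most $3/R+o(1)+\beta(\lfloor n/R\rfloor)$. It therefore tends to $F(A)$ in probability-$P_X$. The tuples with ties have mass at most $p^2\max_iw_i/m\to0$, so $U^*_{n,m}(g)\to\theta(g)$ in probability-$P_X$. Together with (\ref{weak approx}), this shows that (\ref{spread}) implies $U^*_{n,m}(h)\to\theta(h)$ in probability-$P_X$. The same is true along any subsequence. The choice $w_i\equiv1$, $m=n$ gives the assertion about $U_n(h)$.

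For the bootstrap weights,
$$
P_w\big(\big|w(B_a)/m-|B_a|/n\big|>\delta\big)\leq2\exp(-2m\delta^2).
$$
If $m/\log n\to+\infty$, this is summable for every $\delta>0$, and (\ref{spread}) holds a.s.-$P_w$. If only $m\to+\infty$, every subsequence has a further subsequence along which (\ref{spread}) holds a.s.-$P_w$. This proves the two remaining assertions. $\square$

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}

The first lemma was used in Step 3 of the proof of Lemma \ref{lem factor}, whose notation we keep. Summation over dyadic cubes at the price of an exponent below one is a familiar device in harmonic analysis, its prototype being the embedding of Hardy spaces in Bergman spaces due to Hardy and Littlewood \cite{HL}.

\begin{lemma}\label{lem cubes}
Let $1\leq e\leq d\leq p-1$, let $B$ be a finite interval, and let $f:B^d\to[0,+\infty)$ and $v:B\to[0,+\infty)$. With the sums taken over all dyadic cubes $Q=I_1\times\cdots\times I_d\subset B^d$,
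\begin{align*}
(a)\quad&\sum_QL_Q^p\av fQ\leq C|B|^p\av f{B^d},\\
(b)\quad&\sum_QL_Q^p\av fQ\av v{I_e}\leq C|B|^p\av f{B^d}\av vB,\qquad\text{if }d\leq p-2,\\
(c)\quad&\sum_QL_Q^p\av fQ\av v{I_e}\leq C|B|^p\Big(\frac1{|B|^d}\sum_{B^d}f\Big)\Big(\frac1{|B|}\sum_Bv\Big).
\end{align*}
\end{lemma}

\begin{proof}
The cubes of a given side $L$ are disjoint and $r<1$, so
$$
\sum_{L_Q=L}\av fQ\leq\Big(\sum_{L_Q=L}\av fQ^{\,r}\Big)^{1/r}\leq\Big(\frac{|B|}L\Big)^{d/r}\av f{B^d}.
$$
Multiply by $L^p$ and sum over the powers of two $L\leq|B|$. Since $d/r<p$, this gives (a). For (b), use in addition $\av v{I_e}\leq(|B|/L)^{1/r}\av vB$ and $(d+1)/r<p$.

For (c), Jensen's inequality gives $L_Q^d\av fQ\leq\sum_{\bt\in Q}f(\bt)$. The left side of (c) is therefore at most
$$
|B|^{p-d-1}\sum_{\bt\in B^d}f(\bt)\sum_{I:\ t_e\in I\subset B}|I|\av vI,
$$
where $I$ runs over dyadic intervals. It remains to bound the inner sum by $C\sum_Bv$. Let $J_0\subset J_1\subset\cdots$ be the intervals in that sum, so that $|J_j|=2^j$. Let $a_i$ be the sum of $v$ over $J_i\setminus J_{i-1}$, with $J_{-1}=\emptyset$. By H\"older's inequality, the sum of $v^r$ over the same set is at most $2^{i(1-r)}a_i^r$. Hence
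$$
\big(2^j\av v{J_j}\big)^r\leq\sum_{i\leq j}2^{-(j-i)(1-r)}a_i^r .
$$
Convolution with a summable sequence is bounded on $\ell^{1/r}$. Therefore $\sum_j2^j\av v{J_j}\leq C\sum_ia_i\leq C\sum_Bv$.
\end{proof}

\begin{lemma}\label{lem convex}
Let $b$ be a rate and write $b_j=b(2^j)$.\\
(a) The $\pi_j$ are positive and nonincreasing, and $\sum_{k\geq j}\pi_k=\breve b_j\leq b_j$, with equality if $j=0$ or $\pi_{j-1}>\pi_j$.\\
(b) For $0<\gamma<1$, the series $\sum_j\pi_j^\gamma$ converges if and only if $\sum_{n\geq2}n^{-1}(b(n)/\log n)^\gamma$ does.
\end{lemma}

\begin{proof}
For $j\geq1$, the sequence $k\mapsto b_{2j}(1-k/(2j))^+$ is a convex minorant of $(b_k)$. Thus
\begin{equation}\label{sandwich}
b_{2j}/2\leq\breve b_j\leq b_j .
\end{equation}
So $(\breve b_j)$ is positive and convex, and tends to zero. Its decrements are therefore positive and nonincreasing, and their tail sums are the $\breve b_j$. Suppose that $\breve b_j<b_j$, and that $j=0$ or $\pi_{j-1}>\pi_j$. Then $\breve b_j$ could be raised slightly without destroying convexity, which contradicts its maximality. This proves (a).

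By Cauchy condensation, the second series in (b) converges if and only if $\sum_j(b_j/j)^\gamma$ does. By (\ref{sandwich}) and monotonicity, this is equivalent to $\sum_j(\breve b_j/j)^\gamma<+\infty$. Since $j\pi_{2j}\leq\breve b_j$, the latter implies $\sum_j\pi_j^\gamma<+\infty$. Conversely, $\breve b_{2^k}\leq\sum_{l\geq k}2^l\pi_{2^l}$, and so
$$
\sum_{k\geq0}2^{k(1-\gamma)}\,\breve b_{2^k}^{\,\gamma}
\leq\sum_{l\geq0}(2^l\pi_{2^l})^\gamma\sum_{k=0}^l2^{k(1-\gamma)}
\leq\frac1{1-2^{\gamma-1}}\sum_{l\geq0}2^l\pi_{2^l}^\gamma .
$$
Condensation on both sides shows that $\sum_j\pi_j^\gamma<+\infty$ implies $\sum_j(\breve b_j/j)^\gamma<+\infty$.
\end{proof}

\end{document}
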